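# Higher-order Orthogonal Machine Learning: A Short Proof by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mackey, Syrgkanis and Zadik proved that $k$-th order orthogonal moments give $\sqrt n$-asymptotically normal estimates when nuisance functions are learned at an $o(n^{-1/(2k+2)})$ rate. We give a short proof of their theorem for arbitrary orthogonality sets, treating sample splitting and cross-fitting together. The key observation is that the rate hypothesis already makes the nuisance error small at every held-out datapoint. After truncating the error, one first-order bound controls the variance and a one-line recursion controls the bias. No multivariate Taylor expansion, uniform law of large numbers, or inversion of a random matrix is needed. The argument also removes the separate first stage consistency hypothesis and lowers the required moments from four to two.

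## 1. Introduction

Estimating a treatment effect from observational data often requires fitting complicated functions of many confounders. Machine learning methods can fit these nuisance functions, but their errors usually shrink more slowly than $n^{-1/2}$ and can invalidate confidence intervals for the effect.

Double machine learning (Chernozhukov et al., 2018) combines held-out data with Neyman-orthogonal moments and tolerates nuisance errors of order $o(n^{-1/4})$. Syrgkanis (2017) gave an expository proof for $Z$-estimators. Mackey, Syrgkanis and Zadik (2018), henceforth MSZ, extended that argument to moments with any prescribed set $S$ of conditionally mean-zero nuisance derivatives. Their Main Theorem (Theorem 1) is the subject of this note.

Later work proves related results in other settings. Bonhomme, Jochmans and Weidner (2024) study likelihood models with incidental parameters, again by expanding the estimating equation term by term. Bonhomme, Jochmans, Newey and Weidner (2026) follow that proof for grouped data. Jin, Mackey and Syrgkanis (2025) give finite-sample bounds for particular moments in the partially linear model. For the general $S$-orthogonal theorem, we know of no earlier proof simpler than the original.

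That proof forms an empirical Jacobian at coordinatewise intermediate points, controls it with a uniform law of large numbers, and inverts it where its determinant is nonzero. It then splits a multivariate Taylor expansion into four sums. Bounding the variance of the orthogonal terms requires fourth moments and an extra consistency hypothesis. Two auxiliary convergence lemmas and a second pass for cross-fitting complete the argument.

We replace these steps with one lemma about a single datapoint and a deterministic nuisance function. It rests on two observations.

1. **The rate controls the largest error.** The rate hypothesis gives $n\,\mathbb E|\Delta_i|^{2k+2}\to0$ for each coordinate $\Delta_i$ of the nuisance error. By Markov's inequality, with high probability no held-out point has $|\Delta_i|>\varepsilon$. We may therefore treat the error as bounded by $\varepsilon$, and the variance bound is then immediate.
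2. **Orthogonality is a recursion.** Let $b_\alpha$ be the largest mean of the $\alpha$-th derivative term along the segment from the true nuisance to its estimate. Then $b_\alpha\le\sum_i b_{\alpha+e_i}$ for $\alpha\in S$, and the rate hypothesis bounds $b_\alpha$ as soon as $\alpha$ leaves $S$.

The tools themselves are classical. Conditioning on a training fold and bounding a mean and a variance is standard in sample splitting (Bickel, 1982; Schick, 1986; Chernozhukov et al., 2018; Kennedy et al., 2020). Measuring remainders against $n^{-1/2}+|\theta-\theta_0|$ goes back to Huber (1967), and our treatment of the equation with known nuisance is textbook $Z$-estimation (van der Vaart, 1998). The truncation is the usual reason that Lyapunov's condition makes every summand negligible. The recursion is the repeated integration behind Taylor's formula, stopped on leaving $S$. Our contribution is to combine these tools so that the term-by-term stochastic analysis, and the hypotheses that support it, are no longer needed.

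**Notational conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|U\|_q=\mathbb E[|U|^q]^{1/q}$. Norms of estimation errors integrate over a fresh datapoint with the estimate held fixed. For $\alpha\in\mathbb N^\ell$, where $0\in\mathbb N$, put $|\alpha|_1=\sum_i\alpha_i$ and $\gamma^\alpha=\prod_i\gamma_i^{\alpha_i}$. The $i$-th unit vector is $e_i$. For a possibly random $a_n\ge0$, the symbol $o_P(a_n)$ denotes a term of norm at most $a_n\zeta_n$ with $\zeta_n\overset p\to0$. All functions and suprema are taken to be measurable.

## 2. Two-stage $Z$-Estimation and Orthogonality

Let $Z_1,\dots,Z_{2n}$ be independent copies of a data vector $Z$ with subvector $X$. A known function $m(z,\theta,\gamma)\in\mathbb R^d$ links the target $\theta_0\in\Theta\subseteq\mathbb R^d$ to an $\mathbb R^\ell$-valued nuisance function $h_0\in\mathcal H$ through

$$\mathbb E[m(Z,\theta_0,h_0(X))\mid X]=0.\tag{1}$$

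Fix $K$, and take disjoint folds $I_1,\dots,I_K\subseteq\{1,\dots,2n\}$ whose union $I$ has size $N$. For each $j$, compute $\hat h_j\in\mathcal H$ from the data outside $I_j$. The estimate $\hat\theta\in\Theta$ solves

$$\sum_{j=1}^K\sum_{t\in I_j}m(Z_t,\hat\theta,\hat h_j(X_t))=0.\tag{2}$$

The *sample-splitting* estimate $\hat\theta^{SS}$ has $K=1$ and $N=n$. The *cross-fitting* estimate $\hat\theta^{CF}$ has $K$ equal folds and $N=2n$. Everything below applies to both.

Let $D^\alpha$ denote the mixed partial derivative of multi-order $\alpha$ in $\gamma$.

**Definition 1 ($S$-Orthogonality; MSZ).** The moments $m$ are *$S$-orthogonal* for $S\subseteq\mathbb N^\ell$ if $\mathbb E[D^\alpha m(Z,\theta_0,h_0(X))\mid X]=0$ for every $\alpha\in S$.

By (1), we may always include $0$ in $S$. The choice $S=\{\alpha:|\alpha|_1\le k\}$ is $k$-th order orthogonality.

## 3. Root-$n$ Normality from Second Moments

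Fix a finite set $S\ni0$ and put

$$k=\max_{\alpha\in S}|\alpha|_1,\qquad R=\{\alpha\in\mathbb N^\ell:|\alpha|_1\le k+1\}\setminus S.$$

We use the neighborhoods of MSZ,

$$\mathcal B_{\theta_0,r}=\{\theta\in\Theta:|\theta-\theta_0|\le r\},\qquad
\mathcal B_{h_0,r}=\Big\{h\in\mathcal H:\max_{1\le|\alpha|_1\le k+1}\|(h(X)-h_0(X))^\alpha\|_2^2\le r\Big\}.$$

Each is understood to contain the segments joining its points to its center. The original proof relies on the same convention when it applies its bounds at convex combinations.

**Assumption 1.**

1. ***Orthogonality.*** The moments $m$ are $S$-orthogonal.
2. ***Non-degeneracy.*** $J=\mathbb E[\nabla_\theta m(Z,\theta_0,h_0(X))]$ is invertible.
3. ***Smoothness.*** $m$ is differentiable in $\theta$. The functions $\nabla_\theta m$ and $D^\alpha m$, for $|\alpha|_1\le k$, are differentiable in $\gamma$.
4. ***First Stage Rate.*** $\sqrt n\,\|(\hat h_j(X)-h_0(X))^\alpha\|_2\overset p\to0$ for every $\alpha\in R$ and every $j$.
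5. ***Regularity.*** There are $r>0$ and $1\le L<\infty$ such that, for all $h\in\mathcal B_{h_0,r}$:
   - (a) $\mathbb E\sup_{\theta\in\mathcal B_{\theta_0,r}}|\nabla_\theta m(Z,\theta,h_0(X))|<\infty$;
   - (b) $\mathbb E\sup_{\theta\in\mathcal B_{\theta_0,r}}|D^{e_i}\nabla_\theta m(Z,\theta,h(X))|\le L$ for each $i$;
   - (c) $\|D^\alpha m(Z,\theta_0,h(X))\|_2\le L$ whenever $|\alpha|_1\le k+1$.

Write $\psi(Z)=m(Z,\theta_0,h_0(X))$ and $V=\operatorname{Cov}(\psi(Z))$. The following theorem is proved in Appendix A.

**Theorem 1 (Main Theorem).** *If Assumption 1 holds and $\hat\theta\overset p\to\theta_0$, then*

$$\sqrt N(\hat\theta-\theta_0)=-J^{-1}\frac1{\sqrt N}\sum_{t\in I}\psi(Z_t)+o_P(1).$$

*In particular, with $\Sigma=J^{-1}VJ^{-\top}$, consistent sample-splitting and cross-fitting estimates satisfy*

$$\sqrt n(\hat\theta^{SS}-\theta_0)\overset d\to\mathcal N(0,\Sigma)\qquad\text{and}\qquad\sqrt{2n}(\hat\theta^{CF}-\theta_0)\overset d\to\mathcal N(0,\Sigma).$$

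**Remark.** Theorem 1 contains the Main Theorem of MSZ.

- Items 1, 2, 4 and 5(a) are their Assumptions 1.1, 1.3, 1.6 and 1.7(a).
- Item 3 asks only for the derivatives that appear in their Assumptions 1.4 and 1.7.
- Items 5(b) and 5(c) follow by Jensen's inequality from their 1.7(b) and 1.7(c), which bound second and fourth moments respectively.
- Their first stage consistency condition 1.5 is not needed. Neither are 1.2, 1.7(d) and 1.7(e), which mainly serve their separate consistency theorem.

MSZ print the covariance as $J^{-1}VJ^{-1}$. The transpose is required when $J$ is not symmetric.

### 3.1 The Effect of Nuisance Error on One Datapoint

For $0<\varepsilon\le\min(1,r)$, call $h\in\mathcal H$ *$\varepsilon$-accurate* if its error $\Delta=h(X)-h_0(X)$ satisfies

$$\sqrt N\,\|\Delta^\alpha\|_2\le\varepsilon^{k+2}\qquad\text{for all }\alpha\in R.$$

For each fixed $\varepsilon$, Assumption 1.4 makes $\hat h_j$ $\varepsilon$-accurate with probability tending to one. The next lemma, proved in Appendix B, says that replacing $h_0$ by such a function changes the moment by a negligible intercept $F$ and a negligible slope $W$.

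**Lemma 2.** *Under Assumption 1, let $h$ be deterministic and $\varepsilon$-accurate. Put $\chi=\mathbb I[\max_i|\Delta_i|\le\varepsilon]$ and $C=\ell^{k+1}L$. There are functions $F(Z)\in\mathbb R^d$ and $W(Z)\ge0$ such that, almost surely on $\{\chi=1\}$,*

$$|m(Z,\theta,h(X))-m(Z,\theta,h_0(X))-F(Z)|\le W(Z)\,|\theta-\theta_0|\quad\text{for all }\theta\in\mathcal B_{\theta_0,r},\tag{3}$$

*and each of $N\Pr(\chi=0)$, $\|F\|_2$, $\sqrt N\,|\mathbb EF|$ and $\mathbb EW$ is at most $C\varepsilon$.*

### 3.2 Growing Dimension

MSZ also allow the dimension of $Z$ to grow with $n$. Lemma 2 is unaffected, because $C$ depends only on $k$, $\ell$ and $L$. What remains is a question about the *oracle* average

$$M(\theta)=\frac1N\sum_{t\in I}m(Z_t,\theta,h_0(X_t)).$$

The original proof uses a central limit theorem and a uniform law for this average, which amount to

$$\sqrt N M(\theta_0)\overset d\to\mathcal N(0,V),\qquad
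\sup_{\theta\in\mathcal B_{\theta_0,\delta_n}}|\nabla M(\theta)-J|\overset p\to0\ \text{ whenever }\delta_n\to0.\tag{4}$$

Our proof applies whenever these two limits hold, as we verify in Appendix C.

**Corollary 3.** *Let $m$, $h_0$, $\mathcal H$ and the law of $Z$ depend on $n$, with $d,\ell,S,K,r,L,J,V$ fixed. If (4) holds, then Theorem 1 remains valid.*

Under the fourth moment bound of MSZ, the first limit in (4) is Lyapunov's theorem. For moments affine in $\theta$, as in all their applications, the second follows from Chebyshev's inequality when the slope is bounded in $L^2$.

Some uniformity of this kind is unavoidable when the model varies, even without nuisance error. Take $Z\sim\mathcal N(0,1)$, $\theta_0=0$, $\hat h=h_0$ and

$$m=Z-\tau(\sqrt n\,\theta)/\sqrt n,\qquad\tau(x)=x+\tfrac12\sin x.$$

All the bounds assumed by MSZ hold uniformly in $n$, and $\hat\theta^{SS}$ is consistent. Yet $\sqrt n\,\hat\theta^{SS}$ has the law of $\tau^{-1}(Z)$, which is not Gaussian because $\tau^{-1}$ is increasing and not affine.

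## 4. Application to Partially Linear Regression

The weaker hypotheses matter in the running example of MSZ. Let

$$Y=\theta_0T+f_0(X)+\xi,\qquad T=g_0(X)+\eta,\qquad\mathbb E[\xi\mid X,T]=\mathbb E[\eta\mid X]=0,$$

and put $q_0=f_0+\theta_0g_0$. When $\mathbb E[\eta^2\mid X]=\sigma^2$ is a known constant, their second-order moment for skewed treatment noise is

$$m=\big(Y-q(X)-\theta(T-g(X))\big)\big((T-g(X))^2-\sigma^2\big).$$

The following consequence of Theorem 1 is checked in Appendix C.

**Corollary 4.** *Suppose $\xi,\eta\in L^6$ and $\mathbb E[\eta^3]\ne0$. If $q_0$ and $g_0$ are estimated with $L^6$ error $o_P(n^{-1/6})$ and $\hat\theta$ is consistent, then*

$$\sqrt N(\hat\theta-\theta_0)\overset d\to\mathcal N\Big(0,\ \mathbb E[\xi^2(\eta^2-\sigma^2)^2]\big/\mathbb E[\eta^3]^2\Big).$$

Applying the original theorem here would also require, among other things, $\eta\in L^8$ and first stage consistency in $L^8$.

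## 5. Conclusion

The rate condition in the theorem of MSZ does two jobs. With orthogonality, it removes the bias. On its own, it makes all held-out errors small, which controls the variance and the dependence on $\theta$. Once both jobs are recognized, the theorem follows from one-variable calculus, elementary moment inequalities, and the ordinary law of large numbers and central limit theorem.

## A. Proof of Theorem 1

Write $u=\hat\theta-\theta_0$, and let $M$ be the oracle average of Section 3.2.

### A.1 Removing the Estimated Nuisance

For each fold, define

$$\Gamma_j=\sup_{\theta\in\mathcal B_{\theta_0,r}}\frac{\big|N^{-1}\sum_{t\in I_j}\big[m(Z_t,\theta,\hat h_j(X_t))-m(Z_t,\theta,h_0(X_t))\big]\big|}{N^{-1/2}+|\theta-\theta_0|}.$$

Condition on the data outside $I_j$. This fixes $\hat h_j$ and leaves the at most $N$ points in $I_j$ i.i.d. Suppose $\hat h_j$ is $\varepsilon$-accurate. By Lemma 2 and a union bound, (3) holds at all these points except with probability at most $C\varepsilon$. When it does,

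$$\Gamma_j\le\Big|\frac1{\sqrt N}\sum_{t\in I_j}F(Z_t)\Big|+\frac1N\sum_{t\in I_j}W(Z_t).$$

Centering the first sum shows that the right side has mean at most $\|F\|_2+\sqrt N|\mathbb EF|+\mathbb EW\le3C\varepsilon$. Averaging over the training data gives

$$\mathbb E\min(\Gamma_j,1)\le4C\varepsilon+\Pr(\hat h_j\text{ is not }\varepsilon\text{-accurate}).$$

Letting $n\to\infty$ and then $\varepsilon\to0$ yields $\Gamma_j\overset p\to0$. Since $\hat\theta$ solves (2) and lies in $\mathcal B_{\theta_0,r}$ with probability tending to one, summing over the $K$ folds gives

$$M(\hat\theta)=o_P(N^{-1/2}+|u|).\tag{5}$$

### A.2 Solving the Oracle Equation

Put $G(Z)=\nabla_\theta m(Z,\theta_0,h_0(X))$ and, for $0<\delta\le r$,

$$\omega_\delta(Z)=\sup_{\theta\in\mathcal B_{\theta_0,\delta}\setminus\{\theta_0\}}\frac{|m(Z,\theta,h_0(X))-\psi(Z)-G(Z)(\theta-\theta_0)|}{|\theta-\theta_0|}.$$

Differentiability gives $\omega_\delta\to0$ pointwise as $\delta\to0$. The mean value inequality bounds $\omega_\delta$ by twice the integrable supremum in Assumption 1.5(a). Hence $\mathbb E\omega_\delta\to0$ by dominated convergence.

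On the event $|u|\le\delta$, whose probability tends to one,

$$|M(\hat\theta)-M(\theta_0)-Ju|\le|u|\Big(\frac1N\sum_{t\in I}\omega_\delta(Z_t)+\Big|\frac1N\sum_{t\in I}G(Z_t)-J\Big|\Big).$$

By the law of large numbers, the factor in parentheses converges in probability to $\mathbb E\omega_\delta$. As $\delta$ is arbitrary,

$$M(\hat\theta)=M(\theta_0)+Ju+o_P(|u|).\tag{6}$$

Set $v=\sqrt N u$ and $U=-J^{-1}\sqrt N M(\theta_0)$. By (1) and Assumption 1.5(c), $\psi(Z)$ is centered and square integrable, so the central limit theorem gives $U\overset d\to\mathcal N(0,\Sigma)$. Comparing (5) with (6),

$$v=U+o_P(1+|v|).$$

With probability tending to one, the last term has norm at most $(1+|v|)/2$, and then $|v|\le2|U|+1$. Thus $v=O_P(1)$, and so $v=U+o_P(1)$. ∎

## B. Proof of Lemma 2

We use the fundamental theorem of calculus in the following form (Rudin, 1987, Theorem 7.21): if $\varphi$ is differentiable at every point of $[0,1]$ and $\varphi'$ is integrable, then $\varphi(s)=\varphi(0)+\int_0^s\varphi'$.

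**Truncation.** Each index $(k+1)e_i$ lies in $R$, so $N\,\mathbb E|\Delta_i|^{2k+2}\le\varepsilon^{2k+4}$. Markov's inequality gives

$$N\Pr(\chi=0)\le\ell\varepsilon^2\le C\varepsilon.$$

The same moment bound gives $\|\Delta_i\|_{2k+2}\le\varepsilon$. By Hölder's inequality, $\|\Delta^\alpha\|_2^2\le\varepsilon^{2|\alpha|_1}\le r$ for $1\le|\alpha|_1\le k+1$. Hence $h_s=h_0+s(h-h_0)$ lies in $\mathcal B_{h_0,r}$ for all $s\in[0,1]$.

**Variance.** For $|\alpha|_1\le k+1$, define

$$\phi_\alpha(s)=\chi\,\Delta^\alpha\,D^\alpha m(Z,\theta_0,h_s(X)),\qquad F=\phi_0(1)-\phi_0(0).$$

If $\alpha\ne0$, then $|\chi\Delta^\alpha|\le\varepsilon$, so Assumption 1.5(c) gives $\|\phi_\alpha(s)\|_2\le L\varepsilon$. In particular, $\phi_\alpha$ is jointly integrable in $(s,Z)$. By the chain rule, almost surely,

$$\phi_\alpha(s)=\phi_\alpha(0)+\sum_{i=1}^\ell\int_0^s\phi_{\alpha+e_i}(w)\,dw\qquad(|\alpha|_1\le k).\tag{7}$$

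Taking $\alpha=0$ and $s=1$ gives $\|F\|_2\le\ell L\varepsilon\le C\varepsilon$.

**Bias.** Let $b_\alpha=\sup_{s\in[0,1]}|\mathbb E\phi_\alpha(s)|$. For $\alpha\in S$, orthogonality gives $\mathbb E\phi_\alpha(0)=0$, because $\chi\Delta^\alpha$ is a bounded function of $X$. Taking expectations in (7) for $\alpha\in S$, and using Cauchy–Schwarz for $\alpha\in R$, we obtain

$$b_\alpha\le\sum_{i=1}^\ell b_{\alpha+e_i}\quad(\alpha\in S),\qquad\qquad b_\alpha\le L\|\Delta^\alpha\|_2\le\frac{L\varepsilon}{\sqrt N}\quad(\alpha\in R).$$

Every index of order $k+1$ lies in $R$. Downward induction on $|\alpha|_1$ therefore gives $b_\alpha\le\ell^{\,k+1-|\alpha|_1}L\varepsilon/\sqrt N$. Since $\mathbb E\phi_0(0)=0$, we conclude that $\sqrt N|\mathbb EF|\le\sqrt N\,b_0\le C\varepsilon$.

**Slope.** The map $\theta\mapsto\chi\,[m(Z,\theta,h(X))-m(Z,\theta,h_0(X))]$ equals $F$ at $\theta_0$. Integrating along $h_s$ shows that its derivative on $\mathcal B_{\theta_0,r}$ has norm at most

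$$W=\varepsilon\sum_{i=1}^\ell\int_0^1\sup_{\theta\in\mathcal B_{\theta_0,r}}|D^{e_i}\nabla_\theta m(Z,\theta,h_s(X))|\,ds.$$

Assumption 1.5(b) gives $\mathbb EW\le\ell L\varepsilon\le C\varepsilon$, and the mean value inequality gives (3). ∎

## C. Proofs of the Corollaries

**Corollary 3.** Section A.1 uses only Lemma 2, the rate condition and consistency, so (5) still holds. Choose $\delta_n\to0$ with $\Pr(|u|\le\delta_n)\to1$. The second limit in (4) and the mean value inequality give (6). The first limit in (4) gives $U\overset d\to\mathcal N(0,\Sigma)$, and the proof ends as in Section A.2. ∎

**Corollary 4.** Take $\Theta=\mathbb R$, let $\mathcal H$ contain all measurable pairs $(q,g)$, and let $S=\{\alpha\in\mathbb N^2:|\alpha|_1\le2\}$. With $a=q(X)-q_0(X)$ and $b=g(X)-g_0(X)$,

$$m=\big(\xi-a+\theta_0b-(\theta-\theta_0)(\eta-b)\big)\big((\eta-b)^2-\sigma^2\big).$$

At $\theta_0$, the conditional mean of this polynomial given $X$ is $(\theta_0b-a)b^2$. It has no terms of degree at most two in $(a,b)$, so $m$ is $S$-orthogonal. Also, $J=-\mathbb E[\eta^3]\ne0$ and $\psi=\xi(\eta^2-\sigma^2)$.

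Every function in Assumption 1.5 is a polynomial of degree at most three in $(\xi,\eta,a,b)$ that does not involve $\theta$. These four variables are bounded in $L^6$ over $\mathcal B_{h_0,r}$, so Hölder's inequality gives Assumption 1.5. It also gives Assumption 1.4, since $R$ consists of the indices of order three. Theorem 1 now applies. ∎
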